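\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\First}{\textsc{First}}

\begin{document}
\title{Asymptotics of Optimal Group Testing and the Huffman Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ specimens is contaminated with a known probability $p$, independently of the others, and the contaminated ones must be found without error by adaptive group tests. The minimum expected number of tests is at least the mean length of the Huffman code of the contaminated set, which would be the cost if arbitrary yes/no questions were allowed.

We prove that, for $p \sim a/N^{\beta}$ with fixed $a, \beta > 0$, the difference between these two quantities tends to $0$ as $N \to \infty$ if and only if $\beta \ne 1$. For $0 < \beta < 1$ this determines the optimum over all schemes up to $o(1)$ tests: it is the entropy plus an explicit term lying between $0$ and $0.087$. If, moreover, $p = a/N^{\beta}$, this term tends to $0.02876\ldots$ along a set of integers $N$ of density one.
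\end{abstract}
\textbf{Keywords.} Adaptive group testing; binomial group testing; prevalence (rate); Huffman code; entropy bound; Poisson regime; asymptotics.\\\\
\textbf{2020 AMS Mathematics Subject Classification.} 60C05; 94A29; 90B40.

\section{Introduction}
Suppose that $N$ specimens have to be screened. Each of them is contaminated with probability $p$ and clean with probability $q := 1-p$, independently of the others. Any set of specimens can be pooled and tested, and the test is positive exactly when the set contains a contaminated specimen. A \emph{scheme} chooses every test in the light of the earlier outcomes and stops once the set $D$ of contaminated specimens is known with certainty. It may depend on $N$ and $p$. We study $\cE(N,p)$, the minimum over all schemes of the expected number of tests.

The problem goes back to Dorfman \cite{Do} and to Sobel and Groll \cite{S-G}. Ungar \cite{U} proved that $\cE(N,p) = N$ for $p \geq (3-\sqrt{5})/2$. For smaller $p$ and general $N$, finding the optimum is a long-standing problem (see the survey \cite{M-A}). The outcomes of a scheme form a prefix code for $D$, and therefore
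\begin{equation}
N H(p) \leq \cH(N,p) \leq \cE(N,p).
\label{I1}
\end{equation}
Here $H$ is the binary entropy and $\cH(N,p)$ is the mean length of the Huffman code of $D$ (see \cite{S}, \cite{M-A}, and \cite{Ab} for a related bound). Since $\cH(N,p)$ is the cost of finding $D$ by unrestricted yes/no questions, the gap
\begin{equation*}
\Delta(N,p) := \cE(N,p) - \cH(N,p)
\end{equation*}
is the price we pay for being able to ask questions only by pooling.

Upper bounds have come from the analysis of particular schemes. Papanicolaou \cite{P1}, \cite{P2} studied a binary search scheme, and in \cite{P2} he considered the regimes $p \sim a/N^{\beta}$. He singled out $\beta = 1$, where his scheme needs about $(3a/2)\log_2 N$ tests, against an entropy of about $a \log_2 N$. Hwang's binary splitting \cite{H} attains the information bound to first order for sparse contamination, with a bounded loss per contaminated specimen \cite{B-J-A}. Zaman and Pippenger \cite{Z-P} showed that the best nested scheme loses about $0.03$ tests per contaminated specimen when $N \to \infty$ and then $p \to 0$. Aldridge \cite{Al} treated fixed $p$. In all these results the error term grows with the number of contaminated specimens.

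In the present work we show that, for $p \sim a/N^{\beta}$,
\begin{equation}
\Delta(N,p) \to 0 \quad \Longleftrightarrow \quad \beta \ne 1.
\label{I2}
\end{equation}
Thus the case emphasized in \cite{P2} is exceptional for the problem itself, whatever scheme is used. The case $\beta > 1$ is easy. For $\beta = 1$ the obstruction is that the last test is almost always negative, a constraint akin to the one in the ``1''-ended codes of Berger and Yeung \cite{B-Y}.

The main case is $0 < \beta < 1$. There are then about $aN^{1-\beta}$ contaminated specimens, and yet the \emph{total} loss is $o(1)$. In particular, for $p = a/N^{\beta}$ we obtain
\begin{equation}
\cE(N,p) = N H(p) - \log_2 \ln 2 - \frac{1}{2} + o(1)
\label{I3}
\end{equation}
along a set of integers $N$ of density one. To our knowledge, the optimum was not previously known up to $o(1)$ for any $\beta \in (0,1)$. The proof uses the idea of Chang and Hwang \cite{C-H} that one test can serve two searches at once and thereby avoid rounding losses. The scheme we construct is meant to identify the optimum and is not intended for laboratory use.

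\section{Asymptotics of $\cE(N,p)$}
We write $\log$ for $\log_2$, $K := |D|$ and $P(D) := p^{|D|} q^{N-|D|}$. The letters $c, C$ denote positive constants that may change from line to line. Our first lemma is a standard consequence of alphabetic coding.

\medskip

\textbf{Lemma 1.} If $D$ is known to lie in the support of a probability distribution $\nu$, then it can be found with at most $-\log \nu(D) + 2|D| + 2$ tests.

\smallskip

\textit{Proof}. By \cite{G-M}, an element of a finite ordered set with distribution $(\pi_i)$ can be found by comparisons with thresholds, the $i$-th element requiring at most $-\log \pi_i + 2$ comparisons. Order the specimens. A test of an initial segment compares the position of the first contaminated specimen ($\infty$ if there is none) with a threshold. Find this position, condition $\nu$ on it, and repeat with the specimens that follow it. There are $|D|+1$ searches, and their conditional probabilities multiply to $\nu(D)$.
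\hfill $\blacksquare$

\medskip

Next we relax Huffman's problem. Let $\phi(2^{-\ell}) := \ell$ for $\ell \in \mathbb{Z}$, and extend $\phi$ to $(0,\infty)$ by linear interpolation. Then $\phi$ is convex, $\phi(y) \geq -\log y$, and its one-sided derivatives satisfy
\begin{equation}
1/y \leq -\phi'(y) \leq 2/y.
\label{A1}
\end{equation}
By Kraft's inequality,
\begin{equation}
V := \min\Big\{ \sum_D P(D)\phi(y_D) \; : \; y_D > 0, \ \sum_D y_D \leq 1 \Big\} \leq \cH(N,p).
\label{A2}
\end{equation}
Let $\omega$ be the function of period $1$ with $\omega(x) = 2^x - x$ on $[0,1]$, and set
\begin{equation}
\rho(N,p) := \max_{0 \leq t \leq 1} \Big\{ t - 2^t + \mathbb{E}\big[\omega\big(t + K \log(q/p) - N \log q\big)\big] \Big\}.
\label{A3}
\end{equation}

\medskip

\textbf{Lemma 2.} We have $V = NH(p) + \rho(N,p)$ and $0 \leq \rho(N,p) < 0.087$. The minimum in \eqref{A2} is attained by a probability distribution of the form
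\begin{equation}
\mu(D) = h(|D|) P(D), \qquad 1/2 \leq h \leq 2.
\label{A4}
\end{equation}

\smallskip

\textit{Proof}. By convexity and symmetry there is a minimizer $\mu$, of total mass $1$, that depends only on $|D|$. There is also a Lagrange multiplier $\zeta > 0$ such that $\mu(D)$ minimizes $P(D)\phi(y) + \zeta y$. By \eqref{A1}, $P(D)/\zeta \leq \mu(D) \leq 2P(D)/\zeta$. Summing over $D$ gives $1 \leq \zeta \leq 2$, and \eqref{A4} follows.

For any $\zeta = 2^t$, the minimum of $P(D)\phi(y) + \zeta y$ is attained at some $y = 2^{-\ell}$. With $z := \zeta 2^{-\ell}/P(D)$ we have
\begin{equation}
P(D)\ell + \zeta 2^{-\ell} = P(D)\big[t - \log P(D) + z - \log z\big].
\label{A5}
\end{equation}
The function $z - \log z$ is at most $1$ on $[1,2]$ and at least $1$ elsewhere, so its minimum over $\ell$ is $\omega(t - \log P(D))$. Convex duality now gives the formula for $V$. The bounds on $\rho$ follow from $\phi \geq -\log$ and $\omega \leq 1$.
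\hfill $\blacksquare$

\subsection{The cases $\beta = 1$ and $\beta > 1$}

\textbf{Theorem 1.} If $p \sim a/N$ for a fixed $a > 0$, then
\begin{equation*}
\liminf_{N \to \infty} \Delta(N,p) > 0.
\end{equation*}

\smallskip

\textit{Proof}. Suppose that $\Delta \to 0$ along a subsequence. Take an optimal scheme and record its outcomes on $D$ as a word of length $T(D)$, with $0$ for negative and $1$ for positive. Both outcomes of every test are possible, so $\sum_D 2^{-T(D)} = 1$.

Let $V'$ be the minimum in \eqref{A2} when $y_{\emptyset}$ is held at $2^{-T(\emptyset)}$. As in Lemma 2, there is a minimizer depending only on $|D|$, and its multiplier satisfies $1 - q^N \leq \zeta \leq 4$. For each size $k \geq 1$, write the minimizing value as a mixture of two consecutive powers of $2$, and give the shorter length to the corresponding fraction of the $k$-sets, rounded down. Kraft's inequality is preserved, whence
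\begin{equation*}
\cH(N,p) \leq V' + \sum_{k=1}^N p^k q^{N-k} = V' + O(p).
\end{equation*}

Put $z_D := \zeta 2^{-T(D)}/P(D)$. By \eqref{A5},
\begin{equation*}
\cE(N,p) - V' = \sum_{D \ne \emptyset} P(D)\big[z_D - \log z_D - \omega(\log z_D)\big],
\end{equation*}
and all the terms are nonnegative. Call a nonempty set $D$ \emph{regular} if $1/4 \leq z_D \leq 8$, and irregular otherwise. For an irregular set the bracket is at least $(1+z_D)/3$. Hence
\begin{equation}
\sum_{D \text{ irregular}} \big[P(D) + 2^{-T(D)}\big] \to 0.
\label{A6}
\end{equation}

Fix $k \geq 2$. The words of the regular $k$-sets have lengths in $[t_k - 5, t_k]$, where $t_k := \lfloor \log(4\zeta p^{-k} q^{k-N}) \rfloor$. Notice that $t_k - t_{k-1} \to \infty$.

Every specimen outside $D$ belongs to a negative test, since otherwise adding it to $D$ would change no outcome. Thus, if the word of $D$ is $u1$, any set whose word begins with $u0$ is a proper subset of $D$. That subset, together with $T(D)$, determines $D$. It follows that at most $6\sum_{j<k}\binom{N}{j}$ regular $k$-sets have words ending in $1$. Their total probability and their Kraft sum are both $O(1/N)$.

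To each regular $k$-set with word $u0$ we associate the word $u1\cdots1$ of length $t_k$. Each such word arises at most six times, so the collection $\mathcal{W}$ of these words satisfies
\begin{equation}
|\mathcal{W}|\, 2^{-t_k} \geq \frac{\mathbb{P}\{K = k\}}{24\zeta} - o(1).
\label{A7}
\end{equation}
Since the code is complete, the left side is at most the Kraft sum of those sets whose word is a prefix or an extension of a member $u1\cdots1$ of $\mathcal{W}$. The word of such a set begins with $u1$. The set is therefore neither empty nor, for large $N$, regular of size less than $k$. If it is regular of size $k$, its word ends in $1$. By \eqref{A6} and the preceding paragraph, the Kraft sum in question is at most $8\,\mathbb{P}\{K > k\}/\zeta + o(1)$.

Comparing with \eqref{A7}, we find that a Poisson variable $K'$ of mean $a$ satisfies $\mathbb{P}\{K' = k\} \leq 192\, \mathbb{P}\{K' > k\}$ for all $k \geq 2$. This is false for large $k$.
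\hfill $\blacksquare$

\medskip

\textbf{Proposition 1.} For all $N$ and $p$ we have $\Delta(N,p) \leq 5Np$.

\smallskip

\textit{Proof}. Let $\nu$ be the law of $D$ given $K \geq 1$, and let $H_\nu$ be its entropy. Test all the specimens together and, if the outcome is positive, apply Lemma 1. This gives $\cE \leq 1 + \mathbb{P}\{K \geq 1\} H_\nu + 4Np$. On the other hand, $\cH \geq \mathbb{P}\{K = 0\} + \mathbb{P}\{K \geq 1\} H_\nu$.
\hfill $\blacksquare$

\subsection{The case $0 < \beta < 1$}

The following is our main result. Its proof occupies Sections 3 and 4.

\medskip

\textbf{Theorem 2.} Fix $A > 1$. If $p \to 0$, $Np \to \infty$ and $N \leq p^{-A}$, then
\begin{equation*}
\cE(N,p) = \cH(N,p) + o(1) = NH(p) + \rho(N,p) + o(1).
\end{equation*}

\medskip

\textbf{Corollary 1.} Fix $a, \beta > 0$. If $p \sim a/N^{\beta}$, then \eqref{I2} holds. If $p = a/N^{\beta}$ and $\beta < 1$, then \eqref{I3} holds as $N \to \infty$ along a set of density one.

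\smallskip

\textit{Proof}. The first statement combines Theorem 1, Proposition 1 and Theorem 2. For the second, set $\xi := \log(q/p) = \beta \log N - \log a + O(p)$. For a fixed integer $j \ne 0$, the integers $N$ with $|\sin \pi j \xi| \leq \delta$ have upper density $O(\delta)$. By a diagonal argument there is a set of density one along which, for every $j \neq 0$,
\begin{equation*}
\big|\mathbb{E}[e^{2\pi i j K \xi}]\big| \leq \exp\big(-2Npq \sin^2 \pi j \xi\big) \to 0.
\end{equation*}
As $\omega$ is continuous, the expectation in \eqref{A3} tends to $\int_0^1 \omega = 1/\ln 2 - 1/2$, uniformly in $t$. Finally, $\max_t (t - 2^t) = -\log \ln 2 - 1/\ln 2$.
\hfill $\blacksquare$

\medskip

\textbf{Remark 1.} Equidistribution was used in this way by Szpankowski \cite{Sz} to study Huffman block codes with fixed $p$. Since our constant is smaller than the value $3/2 - 1/\ln 2$ associated with that work, we add a direct check. Under equidistribution, rounding $-\log P(D) + \tau$ to the nearest integer gives mean length $NH(p) + \tau + o(1)$ and Kraft sum $2^{-\tau}/(\sqrt{2}\ln 2) + o(1)$. The latter is below $1$ for every $\tau > -\log\ln 2 - 1/2$.

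\section{Fair tests}
A set of specimens is \emph{positive} if it meets $D$, and \emph{negative} otherwise. We call this its \emph{state}. The \emph{bias} of a test is the distance from $1/2$ of its probability of being positive, given the history. A test of bias $0$ is \emph{fair}. We put $L := \ln(1/p)$ and assume that $p$ is small.

To make tests fair we add auxiliary sets to them. A \emph{$u$-coin} is a set that is positive with probability $u$, conditionally on the states of the sets under examination and of all earlier coins. In Lemmas 3 and 4 we assume that a $u$-coin is available on request for every $u \in [1/25, 1/2]$. The \emph{cost} of a procedure is the number of coins it requests. The number of tests will be at most twice the cost.

A procedure is \emph{tidy} if, when it stops, the outcomes of its tests are logically equivalent to its answer together with the states of some of its coins. These coins are called \emph{settled}. Nothing has then been learned about the states of the other coins.

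\medskip

\textbf{Lemma 3.} Let $Q_1, \ldots, Q_n$ be sets, with arbitrarily dependent states, whose union is positive with probability $\pi \leq 2/5$. There is a tidy procedure \First, using only fair tests, that finds the least $i$ for which $Q_i$ is positive, or finds that there is none. Its mean cost is at most $C(1 + \pi \log n)$. For $x \geq 1$, its cost exceeds $Cx\log(2n)$ with probability at most $Ce^{-x}$. The constants are absolute.

\smallskip

\textit{Proof}. The procedure is recursive, and $\pi$ always denotes the current conditional probability that the union $Q$ of the current list is positive.

(a) Suppose $\pi \leq 1/5$. Take a $u$-coin $U$ with $(1-\pi)(1-u) = 1/2$ and test $Q \cup U$. If the test is negative, answer ``none''. Otherwise $\pi$ has doubled, and we apply \First\ to the same list. If that call answers ``none'', then $U$ is positive. If it does not, its answer implies the outcome of our test.

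(b) Suppose $\pi > 1/5$ and the list has at least two sets. Apply \First\ to the first half of the list and, if the answer is ``none'', to the second half. Both calls start with probability at most $\pi$.

(c) Suppose $\pi > 1/5$ and the list consists of the one set $Q$. Since $1/4 < \pi/(1-\pi) \leq 2/3$, we can write, with $k \leq 5$,
\begin{equation*}
\frac{\pi}{1-\pi} = \prod_{i=1}^k (1 - v_i), \qquad v_1 = \cdots = v_{k-1} = \frac14, \quad \frac15 < v_k \leq \frac25.
\end{equation*}
Define $g_1 := 1/2$, $u_i := v_i g_i$ and $1 - g_{i+1} := (1-g_i)/(1-u_i)$. The odds of $g_{i+1}$ are $1 - v_i$ times those of $g_i$. Hence $g_{k+1} = \pi$ and $1/25 \leq u_i \leq 1/5$. Take $u_i$-coins $U_i$, so that $U_i \cup \cdots \cup U_k \cup Q$ is positive with probability $g_i$.

Test $U_1 \cup \cdots \cup U_k \cup Q$. If the test is negative, we are done. Otherwise determine the states of $U_1, U_2, \ldots$ until a positive one is met. When $U_i$ is reached, its conditional probability is $u_i/g_i = v_i$. For $i < k$ we test $U_i$ together with a $(1/3)$-coin and, after a positive outcome, $U_i$ alone. Both tests are fair. For $i = k$ we call (c) on $U_k$. If all the $U_i$ are negative, then $Q$ is positive. If some $U_i$ is positive, it accounts for the first test, $Q$ again has probability $\pi$, and we call (c) on $Q$ anew.

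All the tests are fair, and tidiness follows by induction on the length of the run.

To bound the cost of (c), give a call weight $5/2$ if its set $Q$ is positive, and weight $1$ otherwise. The states of $Q, U_1, \ldots, U_k$ determine the calls that it generates and their weights. The new call on $Q$ occurs with probability $1 - \prod_i (1-u_i) \leq 3/8$. A call on a positive $U_k$ occurs with probability at most $1/5$, and a call on a negative $U_k$ occurs only if $Q$ is positive. The mean weight generated is thus at most
\begin{equation*}
\frac38 \cdot \frac52 + \frac15 \cdot \frac52 + 1 = \frac52 - \frac1{16}
\quad \text{if $Q$ is positive}, \qquad
\frac38 + \frac15 \cdot \frac52 = 1 - \frac18
\quad \text{if not}.
\end{equation*}
The total weight of the outstanding calls has bounded increments and drift at most $-1/16$. So the cost of (c) has an exponential tail, uniformly in $\pi$.

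Now consider the tree of sublists produced by halving. Each visited sublist costs a geometric number of steps (a), possibly followed by (c), and so its own cost has a uniformly exponential conditional tail. A sublist to which (b) is applied is positive with conditional probability greater than $1/5$, and in that case no further sublist of the same depth is visited. Hence the number $n_d$ of steps (b) at depth $d$ satisfies $\mathbb{E}[n_d] \leq 5\pi$, with the initial $\pi$, and $\mathbb{P}\{n_d > j\} \leq (4/5)^j$. At most $1 + 2\sum_d n_d$ sublists are visited, and the sum has $\lceil \log n \rceil$ terms. By Jensen's inequality the average of the $n_d$ has a bounded exponential moment. Both estimates follow.
\hfill $\blacksquare$

\medskip

A \emph{clause} is a set of unclassified specimens that is known to be positive. A clause of two specimens, about which nothing else is known, cannot take part in a fair test, because each member has probability $1/(2-p) > 1/2$. The next lemma shows how to avoid this situation.

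\medskip

\textbf{Lemma 4.} Under $P$, let $S$ be a clause about which nothing else is known, with $L^3 \leq |S| \leq 1/p$. There is a tidy procedure with fair tests whose answer is that one member of $S$ is contaminated and certain others are clean. Its mean cost is $O(\log^2 |S|)$. It gives up, or costs more than $L^5$, with probability $O(e^{-L^2/2})$.

\smallskip

\textit{Proof}. Take $z \in S$ and test $\{z\} \cup U$, with a coin $U$ that makes the test fair. If the outcome is negative, discard $z$ and try another member, giving up after $L^2$ attempts. After a positive outcome we leave this test unexplained for the time being. Taken by itself, it raises the probability of $z$ to at least $2p/(1+p) \geq 1 - q^{1.9}$.

If $j \geq 1$ members other than $z$ remain, apply \First\ to a list of $\lceil j/8 \rceil$ of them. Their union is positive with probability at most
\begin{equation*}
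\frac{1 - q^{\lceil j/8 \rceil}}{1 - q^{j+1.9}} \leq \frac25.
\end{equation*}
Indeed, the ratio is at most $1/2.9 + o(1)$ for $j \leq 8$, and at most $1.6 \lceil j/8 \rceil/(j+1.9)$ for $j > 8$. Repeat until a contaminated member is found or only $z$ remains. In the first case, apply \First\ to $\{z\}$, which either settles $U$ or accounts for the postponed test. In the second case $z$ is contaminated and accounts for that test. There are $O(\log|S|)$ calls of \First, and Lemma 3 with $x = L^2$ gives the estimates.
\hfill $\blacksquare$

\medskip

\textbf{Remark 2.} Our coins will have conditional probabilities $u + O(\delta)$ instead of $u$. We run the procedures as if they were exact. The probability of any sequence of outcomes involving $j \leq 1/\delta$ coins changes by a factor $1 + O(j\delta)$. Hence the biases are $O(j\delta)$, and the cost estimates remain valid for runs truncated at $j = o(1/\delta)$ coins. Tidiness is a logical property and is unaffected.

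\medskip

The last lemma, a variant of Prouhet's finite-difference device, will give coins of very high accuracy. Let $w := -\ln q$ and $G(x) := \ln(e^{wx} - 1)$. In a clause of size $n$, a given set of $n - b$ members is negative with probability
\begin{equation}
\frac{q^{n-b}(1-q^b)}{1-q^n} = e^{G(b) - G(n)}.
\label{B1}
\end{equation}

\medskip

\textbf{Lemma 5.} Fix an integer $\gamma \geq 2$. There is an $r = O(L)$ with the following property. For every integer $b$ with $1/5 \leq wb \leq 1$ and every real $y$, there are integers $b_1, \ldots, b_r \in [b, b + Cp^{-3/4}]$ such that $\sum_i G(b_i)$ is within $p^{\gamma}$ of $y$ modulo $w$.

\smallskip

\textit{Proof}. Let $\nabla_d G(x) := G(x+d) - G(x)$. We have $G(x) = wx - \sum_{j \geq 1} e^{-jwx}/j$. Hence, for $2 \leq k \leq \gamma + 1$ and $1 \leq d_i \leq p^{-3/4}$,
\begin{equation*}
\big|\nabla_{d_1} \cdots \nabla_{d_k} G(b)\big| = \sum_{j \geq 1} \frac{e^{-jwb}}{j} \prod_{i=1}^k \big(1 - e^{-jwd_i}\big) \asymp \prod_{i=1}^k (w d_i).
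\end{equation*}
As the $d_i$ range over powers of $2$, the last product runs from $w^k$ to the order of $p^{k/4}$ in steps of a factor $2$. Therefore, for every $\sigma = 2^{-j}w$ in $[p^{\gamma}/2, w]$, one of these differences has absolute value in $[c\sigma, \sigma]$.

Such a difference is a sum of $2^{k-1}$ values of $G$ minus another such sum. By reserving $2^{k-1}$ of the $b_i$ for it, we get a switch that raises $\sum_i G(b_i)$ by an amount in $[c\sigma, \sigma]$. Take $\lceil 2/c \rceil$ switches for each $\sigma$, and set any unused $b_i$ equal to $b$. With all switches off, the deficit modulo $w$ lies in $[0,w)$. Go through the values of $\sigma$ in decreasing order, turning switches on as long as the deficit stays nonnegative. The switches belonging to $\sigma$ reduce a deficit of at most $2\sigma$ to at most $\sigma$.
\hfill $\blacksquare$

\section{Proof of Theorem 2}
Fix $\varepsilon \in (0,1/2)$. By \eqref{I1}, \eqref{A2} and Lemma 2, it suffices to construct a scheme whose number of tests $T$ satisfies
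\begin{equation}
\mathbb{E}[T] \leq V + 6\varepsilon + o(1).
\label{C1}
\end{equation}
Choose an integer $s$, and then a constant $\lambda$, so that
\begin{equation}
3 \cdot 2^{-s} \leq \varepsilon/6, \qquad 40 \cdot 2^s/\sqrt{\lambda} \leq \varepsilon/6,
\label{C2}
\end{equation}
and set
\begin{equation*}
m := \lceil e^{(\ln L)^2} \rceil, \qquad \eta := m^{-1/2}, \qquad B := \lceil L^{20} \rceil, \qquad \Lambda := L^{200}.
\end{equation*}
Constants may depend on $A$ and $\varepsilon$. A quantity is \emph{negligible} if it is $O(L^{-j})$ for every $j$, as $\eta$ is. An unclassified specimen is \emph{fresh} if the history imposes no condition on it.

We aim at tests that are fair under the measure $\mu$ of \eqref{A4}. Conditional probabilities under $\mu$ and $P$ differ by a factor of at most $4$. After $t$ tests we measure the loss by
\begin{equation*}
Z := t + \log \mu(\text{history}).
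\end{equation*}
A test of bias $\delta \leq 1/4$ under $\mu$ changes $Z$ by $\log(1 \pm 2\delta)$. Under $\mu$, the conditional mean and second moment of this change are $O(\delta^2)$.

The scheme has three stages. The first two reduce the problem, with loss $o(1)$, to about $\lambda/p$ fresh specimens and one small clause. The third realizes the code lengths prescribed by $\mu$.

\subsection{The first stage}
This stage is skipped if $Np \leq 2\Lambda$. Otherwise it runs in rounds and produces its own coins.

We maintain two \emph{teams} of $B$ \emph{stations} each, and a \emph{queue} of clauses. A station consists of one clause, its \emph{reservoir}, and of $M$ \emph{kits}. A kit is a family of $r$ clauses whose sizes differ by $O(p^{-3/4})$. Here $M$ is an absolute constant fixed below, and $r$ comes from Lemma 5 with $\gamma := \lceil A \rceil + 1$. All these clauses are disjoint and have at most $1/p$ members.

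In each round one team supplies coins while the other is serviced, and then the roles are exchanged. We shall see that the queue holds at most $2B$ clauses, that a round has at most $L^{22}$ tests, and that a round leaves at most $BM$ positive coins in addition to the clauses.

\medskip

\textit{The law used in a round.} At the start of a round, let $W$ consist of all unclassified specimens that are not fresh, together with $\lceil L^{30}/p \rceil$ fresh ones. The round uses only $W$, and draws no fresh specimen twice. Let $n$ be the number of fresh specimens outside $W$. If $np < \Lambda$, the stage ends. At that moment at least $\Lambda/p$ specimens are fresh and at most $2\Lambda/p$ are unclassified.

Otherwise let $k$ be the number of specimens known to be contaminated, and put $g(j) := \mathbb{E}[h(k+j+K_n)]$, where $K_n$ is binomial with parameters $n$ and $p$. Under $\mu$, the conditional law of $D \cap W$ is its conditional law under $P$, weighted by $g(|D \cap W|)$. The first and second differences of the distribution of $K_n$ have $\ell_1$-norms $O((np)^{-1/2})$ and $O((np)^{-1})$. The first bound follows from unimodality, and the second from splitting $K_n$ into two independent halves. Hence
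\begin{equation}
g(j) = g(0)\,\theta^j e^{O(j^2/(np))}, \qquad \theta := g(1)/g(0) = 1 + O\big((np)^{-1/2}\big).
\label{C3}
\end{equation}
The round is designed for the product law $P'$ in which each specimen has odds $\theta p/q$. Lemmas 3--5 are applied to this law.

At any time in the round, the history says of $W$ that certain specimens are clean and that $O(L^{22})$ sets are positive. Such an event has probability at least $e^{-3L^{30}}$ under both $P$ and $P'$. By the binomial tail bound,
\begin{equation}
|D \cap W| \leq L^{31} \quad \text{except with conditional probability } O\big(e^{-L^{31}}\big)
\label{C4}
\end{equation}
under each of $P$, $P'$ and $\mu$. By \eqref{C3} and \eqref{C4}, the biases of a test under $\mu$ and under $P'$ differ by
\begin{equation}
O\big(L^{62}/(np)\big).
\label{C5}
\end{equation}
All our tests will be nearly fair under $P'$. So the probabilities of any sequence of outcomes in a round under $\mu$ and $P'$ are within a factor $2$ of each other, and we may analyze the round under $P'$.

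In round $0$ we create the stations by testing disjoint fresh sets of equal size, chosen so that the bias is $O(p)$, until enough positive ones have been found. We need $O(L^{21})$ of them, so $L^{22}$ tests suffice except with probability $O(e^{-L^2})$.

\medskip

\textit{Supplying coins.} Each station of the supplying team starts the round with a reservoir $J$ of size at least $m$, and with nothing known about it beyond its clauses. The stations are used in cyclic order. Each supplies at most $M$ coins and uses a different kit for each coin.

Order $J$, and condition on the states of the coins of this station that have been settled in the round. These states have joint probability at least $26^{-M}$. Thus every member of $J$ is the first contaminated one with probability $O(1/m) \leq \eta$. To make a $u$-coin, take the longest initial segment $S$ of $J$ that is positive with probability at most $u - \eta$. This probability exceeds $u - 2\eta$.

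The coin is $S \cup F$, where the \emph{padding} $F$ must be positive with a prescribed probability in $[\eta, 4\eta]$. If the clauses of the kit have sizes $n_1, \ldots, n_r$, let $F$ consist of $j$ fresh specimens and of all but $b_i$ members of the $i$-th clause, for each $i$. By \eqref{B1}, $F$ is negative with probability
\begin{equation*}
\exp\Big(-jw - \sum_i G(n_i) + \sum_i G(b_i)\Big).
\end{equation*}
Apply Lemma 5 with $b := \min_i n_i - \lceil Cp^{-3/4} \rceil$. Since $\sum_i [G(n_i) - G(b_i)] = O(Lp^{1/4}) = o(\eta)$, we can choose the $b_i$ and $j \geq 0$ so that the coin has probability $u + O(p^{\gamma})$.

We record a consequence. Let $I$ be the interval of those positions of the first contaminated member of $J$ that agree with all the settled coins of the station when the paddings are clean. At the start of the round, this position lay in $I$ with probability at least $26^{-M} - O(\eta)$, while each single position had probability at most $2/|J|$. Therefore
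\begin{equation}
|I| \geq c|J|.
\label{C6}
\end{equation}

\medskip

\textit{Servicing.} To \emph{open} a clause, apply \First\ to a single set of $\lfloor 1/(4p) \rfloor$ fresh specimens, repeating with new sets until one is positive. To \emph{replace} a kit, dispose of its clauses by Lemma 4 and open $r$ new ones. The round consists of the following tasks.

(i) There is one task for each station of the serviced team. List the specimens in the paddings of its positive coins from the previous round, one padding after another, and apply \First. If a contaminated specimen is found, it accounts for its coin. We then drop that coin and repeat with the later paddings.

In the end every remaining positive coin $S \cup F$ has a clean padding, so $S$ is positive. The shortest such $S$ (or $J$, if there is none), without its known clean members, becomes the reservoir. It contains $I$. If it has fewer than $m$ members, move it to the queue and open a new reservoir. Replace the kit of every dropped coin. Nothing is now known about the station beyond its clauses.

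(ii) Dispose of $\lceil B/\sqrt{L} \rceil$ clauses of the queue by Lemma 4, or of all of them if there are fewer. Each of these is a task.

(iii) The last task is to replace the oldest kit of the serviced team.

The use of \First\ in (i) is legitimate. Before we condition on the coins, $J$ is independent of the paddings, and each padding is positive with probability $O(\eta)$. The conditions involving $J$ hold whenever its first contaminated member lies in $I$, an event of probability at least $c$ by \eqref{C6}. Hence, at every call, and under $P$ as well as $P'$,
\begin{equation}
\text{the unexamined paddings of a station are positive with probability } O(\eta).
\label{C7}
\end{equation}

\medskip

\textit{The supplies suffice.} We abort the stage if round $0$ needs more than $L^{22}$ tests, if a task gives up or costs more than $L^7$, or if a round needs more than $BM$ coins. Since $L^7 < B$, the coins of one task come from distinct stations. Every task is tidy, so between tasks the supplying stations are conditionally independent of one another and of the rest of $W$. The sets constructed above are therefore coins in the sense of Remark 2.

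By Lemmas 3 and 4, a task gives up or exceeds its limit with probability $O(e^{-L^2/8})$. By \eqref{C7}, the conditional mean cost of a task (i), truncated at $L^7$, is at most $C_0 + o(1)$. Here $C_0$ is an absolute constant, accounting for one call of \First\ and one opening. A task (ii) has mean cost $O((\ln L)^4)$. Take $M := \lceil C_0 \rceil + 2$. By Azuma's inequality, the round needs more than $BM$ coins with probability at most $\exp(-cB/L^{14})$.

By \eqref{C6}, a station sends at most one clause to the queue in any $cL$ consecutive rounds. In that time the tasks (ii) can remove far more than $2B$ clauses. So the queue empties within every such period and never holds more than $2B$ clauses. By (iii), a kit is used at most $BM + 1$ times. Its sizes thus drop by $o(1/p)$ in all, and Lemma 5 remains applicable.

Each round after round $0$ identifies a contaminated specimen in (iii), so there are at most $N + 1$ rounds. As $N \leq e^{AL}$, the stage is aborted with probability $O(e^{-L^2/10})$. In that event we test all the specimens individually, and the contribution to $\mathbb{E}[T]$ is $o(1)$.

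\medskip

\textit{The loss.} Consider the first round in which $np < 2^{j+1}\Lambda$. By \eqref{C4}, the conditional mean number of contaminated specimens among the unclassified ones is then $O(2^j\Lambda)$. Their conditional entropy under $\mu$ is therefore $O(2^j \Lambda L)$. Each test has conditional entropy at least $1/2$, so the mean number of later tests in this stage is also $O(2^j \Lambda L)$. By \eqref{C5} and Remark 2, the biases $\delta_t$ under $\mu$ satisfy
\begin{equation*}
\mathbb{E}_\mu\Big[\sum_t \delta_t^2\Big] \leq C\sum_{j \geq 0} \frac{L^{125}}{2^j \Lambda} + L^{O(1)}\big(p^2 + Np^{2\gamma}\big) \to 0.
\end{equation*}
Both the drift and the martingale part of $Z$ thus tend to $0$ in mean. Since $P \leq 2\mu$, the value $Z_1$ of $Z$ at the end of the stage satisfies
\begin{equation}
\mathbb{E}\big[|Z_1|\big] \to 0.
\label{C8}
\end{equation}

\subsection{The second stage}
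From now on we make \emph{hypotheses}. These are events that fail with negligible conditional probability and that we add to the history without testing them. Doing so can only decrease $Z$. We also allow at most $\Lambda^2$ further tests, and we impose some limits on the number of coins. Subsection 4.4 deals with false hypotheses and exceeded limits. All tests are now designed under $\mu$.

The first hypothesis, justified by \eqref{C7}, is that the paddings of the positive coins left by the last round are clean. The unclassified specimens then form $O(L^{21})$ disjoint clauses and a set $R$ of fresh specimens.

Whenever a clause has at most $p^{-1/2}$ members, we make the hypothesis that it contains exactly one contaminated specimen, and we call it a \emph{single}. This fails with probability $O(p^{1/2})$. Since $\mu(D)$ depends only on $|D|$, the contaminated member of a single is uniformly distributed and independent of everything outside the single.

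We use two operations.
\begin{itemize}
\item \emph{Opening.} Test an initial segment of $R$ with bias $O(p)$, and repeat until the outcome is positive. As $4e^{-3} < 1/2$, the segment has at most $3/p$ members.
\item \emph{Shrinking.} For a clause $S$, the position of the first contaminated member takes each value with probability of order $1/|S|$. Test an initial segment with bias $O(1/|S|)$. The new clause is the segment or its complement, and its size lies between $c|S|$ and $(1-c)|S|$. If the segment is positive, its complement becomes fresh, or clean when $S$ is a single.
\end{itemize}

The stage repeats the following cycle. Open a clause and shrink it until it becomes a single $J$, so that $|J| \geq cp^{-1/2}$. Then take two of the older clauses, or all of them if there are fewer. Shrink each to a single of size at most $m$ and locate its contaminated member. For this purpose, while its size $j$ is at least $3$, apply \First\ to one set consisting of $\lfloor j/3 \rfloor$ of its members. When $j = 2$, test one member.

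The coins are cut from $J$. The earlier coins of the cycle partition $J$, and a new $u$-coin takes a fraction $u$, rounded down, of every part. By Lemma 3, the cycle needs at most $\sqrt{L}$ coins, except with negligible probability, and we impose this limit. All parts then have size $p^{-1/2+o(1)}$, so Remark 2 applies with $\delta = p^{1/3}$. At the end of the cycle, the members of $J$ that agree with the settled coins form a single of size $p^{-1/2+o(1)}$.

The stage ends when an opening test is due and $|R|p \leq \lambda$. At that moment
\begin{equation}
\lambda - 3 \leq |R|p \leq \lambda.
\label{C9}
\end{equation}
Let $K_1$ be the number of contaminated specimens left unclassified by the first stage. By \eqref{C4} and the binomial tail bound, $\mathbb{E}[K_1^2] = O(\Lambda^2)$, and $K_1 = O(\Lambda)$ except with negligible probability. There are at most $K_1$ cycles, and every negative opening test removes at least $c/p$ specimens. So, except with negligible probability, the stage makes $O(\Lambda L)$ tests. Their biases are negligible, and hence $Z \leq Z_1 + o(1)$.

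If the first stage was run, there are at least $(\Lambda - \lambda)/3$ opening tests, and hence at least $\Lambda/10$ cycles, except with negligible probability. Each cycle reduces the number of clauses by one, until only the newest single is left.

If the first stage was skipped, one cycle is enough to reach this position. There is no cycle at all with probability at most $q^{N - \lambda/p} = o(1)$. In that event we finish by Lemma 1, applied to the conditional law under $\mu$. Then $T \leq Z - \log\mu(D) + 2K + 2$, and $K$ has conditional mean at most $\lambda$. This event therefore contributes at most $o(1)$ to $\mathbb{E}[T - \phi(\mu(D))]$.

\subsection{The third stage}
We are left with a fresh set $R$ satisfying \eqref{C9} and one single $J$ of size $p^{-1/2+o(1)}$. Let $x$ be the contaminated member of $J$.

The proof of Theorem 1 shows what has to be arranged. The last test will be negative, and its positive outcome must be used by sets larger than $D$. We therefore have to narrow down the search while remaining ignorant of $K$. We do this by using $x$ to create decoys.

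\medskip

\textit{Decoys.} Let $2^f \leq 1/(pm) < 2^{f+1}$ and $\sigma := 2^f p/q$. Divide $R$ into \emph{cells} $R_1, R_2, \ldots$ of size $2^f$ and a smaller remainder. Let $X$ be the set of indices of the positive cells.

Put $n_0 := \lceil (\ln L)^2 \rceil$. To each $y \in J$ assign a set $Y(y)$ of at most $n_0$ indices, in such a way that the number of $y$ with $Y(y) = Y$ is proportional to $\sigma^{|Y|}$, up to rounding. Each of these numbers is $p^{-1/2+o(1)}$. We make the hypotheses that the remainder is clean, that no cell contains two contaminated specimens, that $X \cap Y(x) = \emptyset$, and that $|X| + |Y(x)| \leq n_0$. Each of them fails with probability $O(1/m)$. Under $P$, an admissible pair $(X, Y(x))$ now has probability proportional to $(1+o(1))\sigma^{|X| + |Y(x)|}$.

The set
\begin{equation*}
Q_i := R_i \cup \{y \in J : i \in Y(y)\}
\end{equation*}
is positive exactly when $i \in \Pi := X \cup Y(x)$. We find $\Pi$ by applying \First\ to successive lists of $\lfloor 1/(25\sigma) \rfloor$ consecutive sets $Q_i$ (fewer at the end), restarting just after each positive index. Deleting an index from an admissible pair leaves an admissible pair. So, given the earlier answers, each later index lies in $\Pi$ with $\mu$-probability at most $10\sigma$, and Lemma 3 applies.

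The coins are cut from $J$ as before, starting from the partition of $J$ by the values of $Y$. There are $O(n_0)$ calls, so the limit of $\sqrt{L}$ coins is again exceeded with negligible probability. We still have
\begin{equation}
Z \leq Z_1 + o(1).
\label{C10}
\end{equation}
Under $P$, the variable $n := |\Pi|$ is asymptotically Poisson with mean in $[2\lambda - 6, 2\lambda]$. By Chebyshev's inequality and \eqref{C2},
\begin{equation}
\mathbb{P}\{n < \lambda\} \leq \varepsilon + o(1).
\label{C11}
\end{equation}

\medskip

\textit{Lengths.} Call $y \in J$ a \emph{candidate} if $Y(y) \subseteq \Pi$ and $y$ agrees with the settled coins. If $x = y$, then $X$ equals $X(y) := \Pi \setminus Y(y)$. Thus $y$ stands for $2^{f|X(y)|}$ possible sets $D$, all of the same size. The candidates with a given value of $X(y)$ form a \emph{class}. There are $2^n$ classes, each with $p^{-1/2+o(1)}$ members. Under $P$ they are equally likely up to a factor $1 + o(1)$, and $x$ is uniform within its class.

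For each class write $(1-\varepsilon)\mu(D) = \alpha 2^{-\ell} + (1-\alpha)2^{-\ell-1}$, with $\ell \in \mathbb{Z}$ and $0 \leq \alpha \leq 1$. Set $\ell(y) := \ell$ for a fraction $\alpha$ of the class, rounded down, and $\ell(y) := \ell + 1$ for the rest. By \eqref{A1}, the average of $\ell(y)$ over the class is
\begin{equation}
\phi\big((1-\varepsilon)\mu(D)\big) + o(1) \leq \phi(\mu(D)) + 4\varepsilon + o(1).
\label{C12}
\end{equation}
Give $y$ the \emph{mass} $2^{f|X(y)| - \ell(y)}$. The masses of any two classes are within a factor $5$ of each other, and the total mass $\Sigma$ satisfies
\begin{equation}
\Sigma \leq (1-\varepsilon)\,\mu(\text{history}).
\label{C13}
\end{equation}

A \emph{block} is a set of candidates, from one class and with one value of $\ell(y)$, whose cardinality is a power of $2$. A \emph{ladder of capacity $\kappa$} is a finite sequence of blocks, of masses $\kappa/2, \kappa/4, \kappa/8, \ldots$, whose sets $X(y)$ form a strictly increasing chain $X_1 \subset X_2 \subset \cdots$. Notice that $\kappa$ is a power of $2$.

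\medskip

\textbf{Lemma 6.} Under the hypotheses, if $x$ is known to belong to a given ladder of capacity $\kappa$, then $D$ can be found with $\ell(x) + \log\kappa$ tests, the last of which is a negative test of the complement of $D$.

\smallskip

\textit{Proof}. Order the cells so that every $X_j$ is an initial segment. Describe a set $D$ belonging to the $j$-th block by a binary string of length $d_j$. The string has $f$ digits for each cell of $X_j$, in order, giving the position of the contaminated member of that cell. Its remaining digits give the position of $x$ in the block. If $\ell_j$ is the length attached to the block, then $2^{d_j - \ell_j} = \kappa 2^{-j}$. Since $|J| < 2^f$, we have $d_1 < d_2 < \cdots$.

One test reads the $i$-th digit for all the blocks with $d_j \geq i$ at once. It contains the half of cell number $\lceil i/f \rceil$ (if there is such a cell) in which the relevant digit is $1$. It also contains, from every block with $f|X_j| < i \leq d_j$, the candidates whose $i$-th digit is $1$. Suppose the true block is the $j$-th. If $i \leq f|X_j|$, the test does not contain $x$, and the cell decides the outcome. If $f|X_j| < i \leq d_j$, the cell is clean, and $x$ decides the outcome.

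Read the digits in order. After digit $d_j$, let $D^*$ be the set that they describe if the block is the $j$-th, including all the contaminated specimens located earlier. Test the complement of $D^*$ among all $N$ specimens. The outcome is positive if the true block is a later one, because then $x \notin D^*$. It is negative if the true block is the $j$-th, and then we have made $d_j + j = \ell_j + \log\kappa$ tests.
\hfill $\blacksquare$

\medskip

\textbf{Lemma 7.} The candidates can be partitioned into ladders of total capacity at most $2\Sigma$. If $n \geq \lambda$ and $p$ is small, the total capacity can be made at most $(1 + \varepsilon/2)\Sigma$.

\smallskip

\textit{Proof}. One candidate is a ladder whose capacity is twice its mass. This proves the first statement.

By \cite{B-T-K}, the subsets of $\Pi$ can be partitioned into $\binom{n}{\lfloor n/2 \rfloor} \leq 2^n/\sqrt{n}$ chains. The chains with fewer than $2^{s+3}$ members carry mass at most $40 \cdot 2^s \Sigma/\sqrt{n}$.

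Consider a longer chain, and let $\kappa$ be a power of $2$ within a factor $2$ of $p^{1/4}\Sigma$. Each candidate has mass $p^{1/2+o(1)}\Sigma$, and each class has mass $p^{o(1)}\Sigma$. Hence all but a fraction $o(1)$ of the mass of every class can be cut into blocks of mass $\kappa$, which we call \emph{bricks}. List the bricks of the chain in increasing order of $X(y)$. If there are $g$ of them, put $g' := \lfloor g/2^s \rfloor$. A class contributes at most $(5 + o(1))g/2^{s+3} < g'$ bricks.

Take the first $2^{s-1}g'$ bricks as the first batch, the next $2^{s-2}g'$ as the second, and so on, down to $g'$ bricks in the $s$-th batch. Cut every brick of the $j$-th batch into $2^j$ equal blocks. Each batch now consists of $2^s g'$ blocks, listed in order. The $i$-th blocks of batches $j$ and $j+1$ come from bricks at least $2^{s-j-1}g' \geq g'$ places apart, and so they lie in different classes. Thus the $i$-th blocks of the $s$ batches form a ladder of capacity $\kappa$ and mass $(1 - 2^{-s})\kappa$.

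The unused bricks make up a fraction $2^{-s} + o(1)$ of the chain. Turn every candidate not yet placed into a ladder by itself. The total capacity is at most
\begin{equation*}
\big(1 + 3 \cdot 2^{-s} + 40 \cdot 2^s/\sqrt{n} + o(1)\big)\Sigma,
\end{equation*}
and \eqref{C2} completes the proof.
\hfill $\blacksquare$

\medskip

Let $t$ be the number of tests made so far, let $\Sigma'$ be the total capacity given by Lemma 7, and put $\tau := \lceil t + \log \Sigma' \rceil$. By Kraft's inequality, there is a prefix code for the ladders in which a ladder of capacity $\kappa$ has length $\tau - t - \log\kappa$. We read the word of the ladder containing $x$ by testing subsets of $J$, and then apply Lemma 6. Altogether,
\begin{equation}
T = \ell(x) + \tau.
\label{C14}
\end{equation}
By \eqref{C13}, we always have $\tau \leq Z + 2$. If $n \geq \lambda$ and $Z \leq \varepsilon/2$, then $\tau \leq 0$, because $\log[(1+\varepsilon/2)(1-\varepsilon)] < -\varepsilon/2$. Setting $\tau := 0$ when this point is not reached with true hypotheses, we get from \eqref{C8}, \eqref{C10} and \eqref{C11} that
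\begin{equation}
\mathbb{E}\big[\max(\tau, 0)\big] \leq 2\varepsilon + o(1).
\label{C15}
\end{equation}

\subsection{Correctness and the expected number of tests}
Suppose that the scheme stops with a negative test of the complement of $D^*$. We claim that $D = D^*$, whether or not the hypotheses were true. Clearly $D \subseteq D^*$, and in particular the paddings assumed clean are clean. The members of $D^*$ found in the first stage were identified without any hypothesis. A member located in a single is the only element of $D^*$ in the clause from which that single arose, and this clause is positive by the test outcomes. A member located in a cell $R_i$ is the only element of $D^*$ in $Q_i$, and $Q_i$ is positive by the tidiness of \First. This proves the claim.

It remains to cover the cases in which the outcomes contradict the hypotheses, a limit of the last two stages is exceeded, or the second stage ends with more than one clause. We then find the $K_1$ contaminated specimens left by the first stage one at a time by bisection, using $O((K_1 + 1)L)$ tests. The scheme is therefore always correct.

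At most $L^{O(1)}$ hypotheses are made. So the event that one of them is false, or that this bisection is needed, has negligible probability. On this event
\begin{equation*}
T \leq \phi(\mu(D)) + |Z_1| + \Lambda^2 + O\big((K_1+1)L\big),
\end{equation*}
because the first stage makes at most $Z_1 - \log\mu(D)$ tests. By \eqref{C8} and the Cauchy--Schwarz inequality, this event contributes at most $o(1)$ to $\mathbb{E}[T - \phi(\mu(D))]$. We have already seen that the same holds for an aborted first stage and for a second stage without cycles.

In all other cases \eqref{C14} holds. By \eqref{C12} and \eqref{C15},
\begin{equation*}
\mathbb{E}[T] \leq \mathbb{E}\big[\phi(\mu(D))\big] + 6\varepsilon + o(1) = V + 6\varepsilon + o(1).
\end{equation*}
This is \eqref{C1}, and Theorem 2 is proved.
\hfill $\blacksquare$

\medskip

Theorem 1 shows that there is a gap for $\beta = 1$, but it does not give its size.

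\medskip

\textbf{Open Question.} Let $p = a/N$. By \eqref{I1} and Lemma 1, the difference $\cE(N,p) - a\log_2 N$ is bounded. Determine it up to $o(1)$ as $N \to \infty$.

\end{document}
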